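# An exact multiplier rule for weak sharp efficiency in definable multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a multiplier condition that is sufficient for local weak sharp efficiency in every finite-dimensional constrained multiobjective problem with locally Lipschitz data. If the data are convex, or definable in an o-minimal structure, the condition is also necessary and yields the exact modulus of sharpness. No constraint qualification is needed when the multipliers are understood in a limiting sense. Under a Mangasarian–Fromovitz type qualification they are ordinary multipliers. For semialgebraic data, weak sharp efficiency is decided by the signs of finitely many critical rates. The results contain the necessary condition and the sufficient conditions of Zhu, and close the gap between them for definable problems.

**Keywords** Multiobjective optimization · Weak sharp efficiency · Exact modulus · Mordukhovich subdifferential · o-minimal structure

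## 1 Introduction

We study the problem

$$\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in\mathcal I,\quad h_j(x)=0,\ j\in\mathcal J,\quad x\in\Omega .$$

Here $f=(f_k)_{k\in\mathcal K}$, the index sets $\mathcal K,\mathcal I,\mathcal J$ are finite, all functions are locally Lipschitz on $\mathbb R^n$, and $\Omega\subset\mathbb R^n$ is closed. Our local statements also cover a locally closed $\Omega$, which can be intersected with a small closed ball. Let $S$ be the feasible set, fix $\hat x\in S$, and put

$$\phi(x):=\max_{k\in\mathcal K}\{f_k(x)-f_k(\hat x)\},\qquad \widetilde S:=\{x\in S\mid f(x)=f(\hat x)\}.$$

The following notion carries the weak sharp minima of Burke and Ferris [2] over to (MOP).

**Definition 1.1** [1] The point $\hat x$ is a *local weak sharp efficient solution* if, for some $\eta>0$, the inequality $\phi(x)\ge\eta\, d(x,\widetilde S)$ holds for all $x\in S$ near $\hat x$. It is a *global* one if the inequality holds on all of $S$.

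Local weak sharp efficiency thus means positivity of the *modulus*

$$\sigma(\hat x):=\liminf_{x\to\hat x,\ x\in S\setminus\widetilde S}\ \frac{\phi(x)}{d(x,\widetilde S)},$$

which we set to $+\infty$ if $\hat x$ is not in the closure of $S\setminus\widetilde S$.

Extending a result of Chuong [3] on isolated solutions, Zhu [1, Theorem 3.1] proved a necessary condition under a Mangasarian–Fromovitz type constraint qualification. It says that, at the points of $\widetilde S$ near $\hat x$, all Fréchet normals to $\widetilde S$ of length at most some $\eta>0$ are Lagrangian combinations of subgradients of the data. The converse [1, Theorem 3.2] was obtained for convex problems only. Another sufficient condition, based on a diagonal subdifferential, is due to Bianchi, Kassay and Pini [4].

The scalar theory, applied to $\phi$, goes further in several ways. Conditions imposed on $\widetilde S$ characterize weak sharpness under substitutes for convexity, such as inf-differentiability [5] and subsmoothness [6]. The outer limiting subdifferential test [7,8] asks that subgradients at points outside $\widetilde S$ stay away from zero. It is sufficient at local minimizers and exact for lower-$C^1$ functions [9], but it is not necessary even for piecewise quadratic functions. Characterizations valid for arbitrary functions use difference quotients or nonlocal slopes [10,11] in place of multipliers. Finally, Pham [12] used tangency varieties to characterize local minimizers of semialgebraic functions, and their order of sharpness when they are isolated.

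Our purpose is to give an exact multiplier rule for nonisolated solutions without convexity or subdifferential regularity. Let $R(x)$ be the set of limiting Lagrangian combinations at $x\in S$, defined in Sect. 3. Zhu's condition says that short normals to $\widetilde S$ belong to $R(x)$ when $x\in\widetilde S$. We determine how far they must be from $R(x)$ when $x\notin\widetilde S$:

$$d\big(\alpha u,R(x)\big)\ \ge\ (\eta-\alpha)\,\frac{d(x,\widetilde S)}{\|x-\hat x\|}\qquad(-\ell\le\alpha\le\eta).\tag{1.1}$$

Here $x\in S\setminus\widetilde S$ is near $\hat x$, and $\ell$ exceeds a local Lipschitz constant of the objectives. The vector $u$ is any convex combination of the unit vectors pointing to $x$ from its nearest points in $\widetilde S$. We prove the following, with no constraint qualification.

- For arbitrary locally Lipschitz data, (1.1) with $\eta>0$ implies $\sigma(\hat x)\ge\eta$.
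- For convex or definable data, (1.1) holds whenever $0<\eta<\sigma(\hat x)$.
- For definable data, a finite $\sigma(\hat x)$ is the least *critical rate* associated with (1.1). For semialgebraic data there are only finitely many such rates.

Examples show that the order of the weight in (1.1) is optimal and that points outside $\widetilde S$ must be examined. They also show that Mordukhovich subdifferentials cannot characterize weak sharp efficiency for all Lipschitz data.

Several of our tools are borrowed. Limiting multipliers and the penalty argument behind them come from the theory of asymptotic stationarity; see Mehlitz [13]. The sufficiency proof is a perturbation argument of Ekeland type [14]. The necessity proof follows the curve argument behind the Bochnak–Łojasiewicz inequality [15]. Critical rates are modelled on the asymptotic critical values of Kurdyka, Mostowski and Parusiński [16], who divide a function by a power of the distance to a single point. To our knowledge, condition (1.1) and its exactness are new.

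Section 2 collects the facts we use from variational analysis and o-minimal geometry. Section 3 presents the necessary conditions, the sufficient conditions, the resulting characterization and the examples.

## 2 Preliminaries

The norm is Euclidean, $\mathcal B$ is the closed unit ball, and $\mathbb B(x,\delta)$ is an open ball. For a closed set $C$, we write $\iota_C$ for its indicator function and $\Pi(x,C)$ for the set of its points nearest to $x$. The Fréchet and Mordukhovich subdifferentials are $\widehat\partial$ and $\partial$, and the corresponding normal cones are $\widehat N(C,x)$ and $N(C,x)=\partial\iota_C(x)$; see [17,18].

The mapping $N(C,\cdot)$ has closed graph. For locally Lipschitz $\psi$, the mapping $\partial\psi$ has nonempty values and closed graph, and is locally bounded. A vector $z$ is a *proximal normal* to $C$ at $x$ if $\Pi(x+\tau z,C)=\{x\}$ for some $\tau>0$. Every element of $N(C,x)$ is a limit of proximal normals at points tending to $x$.

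**Theorem 2.1** [17,18] *Let $\psi,\psi_1,\dots,\psi_s$ be Lipschitz around $x$, and let $C$ be nonempty and closed.*

(i) *One has $\partial(\psi_1+\psi_2)(x)\subset\partial\psi_1(x)+\partial\psi_2(x)$, and $\partial(c\psi)(x)\subset c\operatorname{conv}\partial\psi(x)$ for every $c\in\mathbb R$.*

(ii) *If $x\in C$, then $\widehat\partial(\psi+\iota_C)(x)\subset\partial\psi(x)+N(C,x)$. The latter set contains $0$ if $x$ is a local minimizer of $\psi$ on $C$.*

(iii) *Every element of $\partial(\max_l\psi_l)(x)$ lies in $\sum_l\lambda_l\partial\psi_l(x)$ for some convex weights $\lambda_l$ supported on the indices attaining the maximum at $x$.*

(iv) *If $\Psi=(\psi_1,\dots,\psi_s)$ and the real function $G$ is $C^1$ around $\Psi(x)$, then $\partial(G\circ\Psi)(x)\subset\partial\langle\nabla G(\Psi(x)),\Psi(\cdot)\rangle(x)$.*

(v) *If $x\in C$, then $\widehat\partial d(\cdot,C)(x)=\mathcal B\cap\widehat N(C,x)$. If $x\notin C$, then $\partial d(\cdot,C)(x)=(x-\Pi(x,C))/d(x,C)$.*

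"Definable" means definable in a fixed o-minimal structure on the real field [19]. Sets described by first-order formulas in definable objects are definable. This applies to derivatives, limits, distance functions, subdifferentials and normal cones. We use three standard facts.

- *Monotonicity.* A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function on $(0,\tau)$ is $C^1$ off a finite set. Near $0$ it is monotone and of constant sign, so it has a limit in $[-\infty,+\infty]$.
- *Choice.* A definable set-valued mapping has a definable selection on its domain.
- *Cell decomposition*, in the following form. Suppose a definable set in $\mathbb R^2$ contains a nonempty segment $\{t\}\times(0,\theta_t)$ for infinitely many $t$. Then it contains a *rectangle* $J\times(0,\theta_0)$, with $J$ a nonempty open interval. The rectangle can be chosen so that any given definable map on the set is $C^1$ on it.

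**Theorem 2.2** (Projection formula [20]) *Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and definable. Its domain is a finite disjoint union of definable $C^1$ manifolds $X$ with the following property. The restriction $\psi|_X$ is $C^1$, and its derivative at $x\in X$ agrees on the tangent space with $\langle v,\cdot\rangle$ for every $v\in\partial\psi(x)$.*

Apart from finitely many parameter values, a definable curve $y$ in $\operatorname{dom}\psi$ is locally $C^1$ and locally contained in one of these manifolds. Hence, for all but finitely many $t$,

$$(\psi\circ y)'(t)=\langle v,\dot y(t)\rangle\qquad\forall v\in\partial\psi(y(t)).\tag{2.1}$$

The next fact is known from stratification theory (cf. [21]). We include its short proof. The symbol $\partial_t$ denotes a partial derivative.

**Lemma 2.1** *Let $y$ be a definable map. Suppose that, for each $t$ in an open interval, $y(t,\theta)$ is defined for all small $\theta>0$ and has a finite limit $y_0(t)$ as $\theta\downarrow0$. Then there is a rectangle $J\times(0,\theta_0)$, with $J$ inside that interval, on which $y$ is $C^1$ and such that $\partial_t y(t,\theta)\to y_0'(t)$ as $\theta\downarrow 0$ for every $t\in J$.*

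*Proof* We may assume that $y$ and $y_0$ are $C^1$ on a rectangle. Let $F$ be a coordinate of $y-y_0$, and let $\nu\in\mathbb N$. Only finitely many $t$ can satisfy $\partial_tF(t,\theta)>1/\nu$ for all small $\theta$. Otherwise this inequality would hold on a rectangle, and integration in $t$ would contradict $F(t,\theta)\to0$. The same applies to $-F$. Thus the definable set of $t$ with $\lim_{\theta\downarrow0}\partial_tF(t,\theta)\ne0$ is countable, hence finite. Choose $J$ avoiding these sets for all coordinates. □

We call the data of (MOP) *convex* if $\Omega$, $f_k$ and $g_i$ are convex and the $h_j$ are affine. We call them *definable* (*semialgebraic*) *near* $\hat x$ if, for some closed ball $B_0$ centred at $\hat x$, the set $\Omega\cap B_0$ and the restrictions of all the functions to $B_0$ are definable (semialgebraic). The definable case includes locally Lipschitz subanalytic functions, in particular real-analytic ones, together with a subanalytic $\Omega$.

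In local proofs we may take such data to be globally definable (semialgebraic). Indeed, replacing $\Omega$ by $\Omega\cap B_0$ and composing the functions with the projection onto $B_0$ changes none of the objects below near $\hat x$.

## 3 Main results

We first define the multiplier sets. Let

$$r(y):=\max\{0,\ g_i(y),\ |h_j(y)|\ :\ i\in\mathcal I,\ j\in\mathcal J\}.$$

For $y\in\Omega$, let $M(y)$ be the cone of all vectors

$$\sum_{i\in\mathcal I}\mu_iv_i+\sum_{j\in\mathcal J}\gamma_jw_j+\omega,\tag{3.1}$$

where $v_i\in\partial g_i(y)$, $w_j\in\partial(s_jh_j)(y)$ with $s_j\in\{-1,1\}$, $\omega\in N(\Omega,y)$, and

$$\mu_i,\gamma_j\ge0,\qquad \mu_i\big(g_i(y)-r(y)\big)=0,\qquad\gamma_j\big(s_jh_j(y)-r(y)\big)=0 .$$

For $x\in S$, let $\overline M(x)$ consist of all limits of sequences $z_\nu\in M(y_\nu)$ with $y_\nu\in\Omega$ and $y_\nu\to x$. Put

$$R(x):=\Big\{\sum_{k\in\mathcal K}\lambda_k\xi_k\ \Big|\ \xi_k\in\partial f_k(x),\ \lambda_k\ge0,\ \sum_{k}\lambda_k=1,\ \lambda_k\big(f_k(x)-f_k(\hat x)-\phi(x)\big)=0\Big\}+\overline M(x).$$

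**Definition 3.1** [1,3] The qualification (CQ) holds at $x\in S$ if $0$ has no representation (3.1) at $y=x$ with $(\mu,\gamma)\neq0$.

**Lemma 3.1**

(i) *The mapping $R$ has closed graph, and $\partial\phi(x)+N(S,x)\subset R(x)$ for all $x\in S$.*

(ii) *If* (CQ) *holds at $x\in S$, then $\overline M(x)=M(x)$, and* (CQ) *holds at all points of $S$ near $x$.*

(iii) *For convex data, $\langle\xi,x'-x\rangle\le\phi(x')-\phi(x)$ whenever $x,x'\in S$ and $\xi\in R(x)$.*

*Proof* (i) Both summands of $R$ have closed graph, and the first is locally bounded. Hence $R$ has closed graph. By Theorem 2.1(iii), the first summand contains $\partial\phi(x)$. Since $\overline M$ has closed graph, it remains to show that every proximal normal $z$ to $S$ at $x$ lies in $\overline M(x)$.

Choose $\tau>0$ with $\Pi(x+\tau z,S)=\{x\}$. Let $y_\nu$ minimize $\|y-x-\tau z\|^2+\nu r(y)^2$ over $\Omega$. The minimum is at most $\tau^2\|z\|^2$. So $(y_\nu)$ is bounded and its cluster points lie in $\Pi(x+\tau z,S)$, which gives $y_\nu\to x$. By Theorem 2.1,

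$$x+\tau z-y_\nu\in\nu r(y_\nu)\,\partial r(y_\nu)+N(\Omega,y_\nu).$$

The right side is contained in $M(y_\nu)$. This is clear if $r(y_\nu)=0$. Otherwise it follows from Theorem 2.1(iii), because at most one of $h_j$ and $-h_j$ attains the maximum $r(y_\nu)$. In the limit we obtain $z\in\overline M(x)$.

(ii) Let $z_\nu\in M(y_\nu)$, $y_\nu\to x$ and $z_\nu\to z$. Along a subsequence, the signs $s_j$ in (3.1) are constant and the subgradients converge. If the multipliers $(\mu,\gamma)$ were unbounded, dividing by their norm and passing to a further subsequence would contradict (CQ) at $x$. They are therefore bounded, and a passage to the limit gives $z\in M(x)$. The inclusion $M(x)\subset\overline M(x)$ is trivial. The same normalization with $z_\nu=0$ shows that (CQ) cannot fail along a sequence in $S$ tending to $x$.

(iii) Consider (3.1) and $x'\in S$. If $\mu_i>0$, then $\langle v_i,x'-y\rangle\le g_i(x')-r(y)\le0$. Likewise $\langle w_j,x'-y\rangle\le0$ if $\gamma_j>0$, and $\langle\omega,x'-y\rangle\le0$. Passing to limits gives $\langle z,x'-x\rangle\le0$ for $z\in\overline M(x)$. Finally,

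$$\sum_k\lambda_k\langle\xi_k,x'-x\rangle\le\sum_k\lambda_k\big(f_k(x')-f_k(x)\big)\le\phi(x')-\phi(x).\qquad\square$$

From now on we write $D:=S\setminus\widetilde S$ and $\rho(x):=d(x,\widetilde S)$. For $x\notin\widetilde S$ we put

$$Q(x):=\frac{\phi(x)}{\rho(x)},\qquad\kappa(x):=\frac{\rho(x)}{\|x-\hat x\|}\in(0,1],\qquad U(x):=\operatorname{conv}\frac{x-\Pi(x,\widetilde S)}{\rho(x)} .$$

By Theorem 2.1(v), $U(x)=\operatorname{conv}\partial\rho(x)$. Let $L$ be a common Lipschitz constant of the $f_k$ near $\hat x$. Since $\phi$ vanishes on $\widetilde S$, we have $|Q|\le L$ near $\hat x$.

The set $R(x)$ may be much larger than $\partial(\phi+\iota_S)(x)$. The next lemma shows that it still computes derivatives along definable curves. The part concerning $\overline M$ adapts the usual proof of Thom's $a_f$ condition (cf. [21]).

**Lemma 3.2** *Let the data be definable, and let $x(\cdot)$ be a definable curve in $D$. For all but finitely many $t$,*

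$$(\phi\circ x)'(t)=\langle\xi,\dot x(t)\rangle\quad\forall\xi\in R(x(t)),\qquad(\rho\circ x)'(t)=\langle u,\dot x(t)\rangle\quad\forall u\in U(x(t)).$$

*Proof* The second identity follows from (2.1). Off a finite set of $t$, the set of indices attaining the maximum $\phi(x(t))$ is locally constant. For such an index $k$, (2.1) gives $\langle\xi_k,\dot x\rangle=(\phi\circ x)'$ for all $\xi_k\in\partial f_k(x(t))$. It therefore suffices to prove that $\overline M(x(t))\perp\dot x(t)$ for all but finitely many $t$.

First let $y(\cdot)$ be a definable curve in $\Omega$ on which $r$ is constant. Off a finite set of $t$, each of the functions $g_i,\pm h_j$ that equals $r$ at $y(t)$ is locally constant along the curve. Applying (2.1) to these functions and to $\iota_\Omega$ gives

$$M(y(t))\perp\dot y(t)\quad\text{for all but finitely many }t.\tag{3.2}$$

Now suppose the claim fails. Then on some interval there is a definable selection $z(t)\in\overline M(x(t))$ with $\langle z(t),\dot x(t)\rangle\ne0$. For $s\ge0$, define

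$$e(t,s):=\min\Big\{1,\ \inf\big\{\|y-x(t)\|+\|w-z(t)\|\ :\ y\in\Omega,\ r(y)=s,\ w\in M(y)\big\}\Big\}.$$

By the definition of $\overline M$ and monotonicity, each $t$ satisfies $e(t,0)=0$ or $\lim_{s\downarrow0}e(t,s)=0$. One of these alternatives holds on a subinterval. Put $s(\theta):=0$ in the first case and $s(\theta):=\theta$ in the second.

Wherever $e(t,s(\theta))<1$, choose definably a pair $(y(t,\theta),w(t,\theta))$ realizing the infimum for $s=s(\theta)$ to within $\theta$. Then

$$r(y(t,\theta))=s(\theta),\qquad w(t,\theta)\in M(y(t,\theta)),\qquad (y,w)(t,\theta)\to(x(t),z(t))\ \text{ as }\theta\downarrow0 .$$

By Lemma 2.1, there is a rectangle on which $(y,w)$ is $C^1$ and $\partial_ty\to\dot x$. Applying (3.2) for each fixed $\theta$ and using continuity, we get $\langle w,\partial_ty\rangle=0$ on this rectangle. Letting $\theta\downarrow0$ gives $\langle z(t),\dot x(t)\rangle=0$, a contradiction. □

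**Lemma 3.3** *Let the data be definable. Let $x(\theta)\in D$, $u(\theta)\in U(x(\theta))$, $\xi(\theta)\in R(x(\theta))$ and $\alpha(\theta)\in\mathbb R$ be definable functions of small $\theta>0$. Suppose that, as $\theta\downarrow0$,*

$$x\to\hat x,\qquad\alpha\to\alpha_0\in\mathbb R,\qquad\frac{\|\xi-\alpha u\|}{\kappa(x)}\to c_0\in\mathbb R .$$

*Then $\big|\lim_{\theta\downarrow0}Q(x(\theta))-\alpha_0\big|\le c_0$.*

*Proof* By monotonicity we may use $t=\|x-\hat x\|$ as the parameter. Put $a(t):=\phi(x(t))$ and $b(t):=\rho(x(t))$. Both tend to $0$, and $b>0$, so $b'>0$ for small $t$.

The unit vectors $(x(t)-\hat x)/t$ converge. The coordinates of $\dot x$ have limits by monotonicity, so l'Hôpital's rule shows that $\dot x(t)$ has the same limit. Thus $\|\dot x(t)\|\to1$.

Next we show that

$$\lim_{t\downarrow0}\frac{b(t)}{t\,b'(t)}\le1 .\tag{3.3}$$

The quotient $b/t$ has a limit $c\in[0,1]$. If $c>0$, then $b'\to c$, and the limit in (3.3) is $1$. If $c=0$, the positive function $b/t$ is increasing near $0$, so $tb'\ge b$ there.

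Since $\kappa(x(t))=b/t$, Lemma 3.2 gives, for small $t$,

$$\Big|\frac{a'}{b'}-\alpha\Big|=\frac{|\langle\xi-\alpha u,\dot x\rangle|}{b'}\le\frac{\|\xi-\alpha u\|}{\kappa(x)}\ \|\dot x\|\ \frac{b}{t\,b'} .$$

The limit of $a'/b'$ exists by monotonicity. By (3.3), it is within $c_0$ of $\alpha_0$. By l'Hôpital's rule, it equals the limit of $a/b=Q(x(t))$. □

We can now state the necessary conditions.

**Theorem 3.1** *Let $\hat x$ be a local weak sharp efficient solution of* (MOP)*, and let $0<\eta<\sigma(\hat x)$.*

(i) *There is $\delta>0$ such that*

$$\eta\mathcal B\cap N(\widetilde S,x)\subset R(x)\qquad\forall x\in\widetilde S\cap\mathbb B(\hat x,\delta).\tag{3.4}$$

(ii) *Suppose that the data are convex, or definable near $\hat x$. Then for every $\ell>0$ there is $\delta>0$ such that*

$$d\big(\alpha u,R(x)\big)\ge(\eta-\alpha)\,\kappa(x)\qquad\forall x\in D\cap\mathbb B(\hat x,\delta),\ \ u\in U(x),\ \ \alpha\in[-\ell,\eta].\tag{3.5}$$

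*Proof* Choose $\delta_0>0$ with $\phi\ge\eta\rho$ on $S\cap\mathbb B(\hat x,\delta_0)$.

(i) Let $x\in\widetilde S\cap\mathbb B(\hat x,\delta_0)$. Then $\phi+\iota_S\ge\eta\rho$ near $x$, with equality at $x$. By Theorem 2.1 and Lemma 3.1(i),

$$\eta\mathcal B\cap\widehat N(\widetilde S,x)=\widehat\partial(\eta\rho)(x)\subset\widehat\partial(\phi+\iota_S)(x)\subset R(x).$$

An element of $N(\widetilde S,x)$ of norm less than $\eta$ is a limit of such Fréchet normals at points tending to $x$. It lies in $R(x)$ because $R$ has closed graph. Taking closures proves (3.4).

(ii) Let the data be definable, and suppose that (3.5) fails for every $\delta$. Then for each $\theta>0$ there are $x\in D$, $u\in U(x)$, $\xi\in R(x)$ and $\alpha\in[-\ell,\eta]$ with

$$\|x-\hat x\|<\theta,\qquad\|\xi-\alpha u\|<(\eta-\alpha)\kappa(x).$$

Choose them definably in $\theta$. The limits $\alpha_0$ and $c_0$ of Lemma 3.3 exist by boundedness and monotonicity, and $c_0\le\eta-\alpha_0$. Hence

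$$\sigma(\hat x)\le\lim_{\theta\downarrow0}Q(x(\theta))\le\alpha_0+c_0\le\eta,$$

a contradiction.

Now let the data be convex. The closed convex set $\{x\in S\mid\phi(x)\le0\}$ coincides with $\widetilde S$ in $\mathbb B(\hat x,\delta_0)$. So each $x\in D\cap\mathbb B(\hat x,\delta_0/2)$ has a unique nearest point $\tilde x\in\widetilde S$, and $U(x)$ consists of one unit vector $u$. For $\xi\in R(x)$, Lemma 3.1(iii) with $x'=\tilde x$ gives $\langle\xi,u\rangle\ge Q(x)\ge\eta$. Thus $\|\xi-\alpha u\|\ge\eta-\alpha$ for all $\alpha\le\eta$, which implies (3.5). □

*Remark 3.1* Suppose that (CQ) holds at $\hat x$. By Lemma 3.1(ii), $R(x)$ is then formed with ordinary multipliers at all feasible $x$ near $\hat x$. On $\widetilde S$ it is exactly the right side of [1, (3.1)]. Part (i) therefore contains [1, Theorem 3.1], of which it is a routine extension. The substantial addition is part (ii), as the next example shows.

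*Example 3.1* Take $S=\Omega=\mathbb R^2$ with no functional constraints, and let $\hat x=0$. For $\beta\in\{2,4\}$, put

$$f_1(x):=\min\big\{x_2,\ x_1^\beta+\max\{0,x_2-2x_1^2\}\big\},\qquad f_2(x):=-x_2 .$$

Then $\widetilde S=\mathbb R\times\{0\}$. We have $\phi=f_2$ for $x_2<0$ and $\phi=f_1$ for $x_2>0$. For $|x_1|<1$,

$$f_1(x)=\begin{cases}x_2,&x_2\le x_1^\beta,\\ x_1^\beta,&x_1^\beta\le x_2\le2x_1^2,\\ x_2-2x_1^2+x_1^\beta,&x_2\ge2x_1^2.\end{cases}$$

For $x_1=0$ we have $Q=1$. For fixed $x_1$ with $0<|x_1|<1$, the least value of $Q$ is $x_1^{\beta-2}/2$, attained at $x_2=2x_1^2$. Hence $\sigma(0)=1/2$ for $\beta=2$, while $\sigma(0)=0$ for $\beta=4$.

For both values of $\beta$, we have $f_1=x_2$ near each nonzero point of $\widetilde S$. Also $f_1$ is differentiable at $0$ with gradient $(0,1)$, and $\partial f_1(0)=\{0\}\times[0,1]$. The two problems thus have the same Fréchet and Mordukhovich subdifferentials at every point of $\widetilde S$, and both satisfy (3.4) with $\eta=1$. No condition on these subdifferentials can distinguish them.

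Condition (3.5) does distinguish them. At $x=(t,2t^2)$ with $0<t<1$,

$$U(x)=\{(0,1)\},\qquad R(x)=\{(\beta t^{\beta-1}-4st,\ s)\mid0\le s\le1\},\qquad\kappa(x)=\frac{2t}{\sqrt{1+4t^2}} .$$

So $\alpha u\in R(x)$ for $\alpha=\beta t^{\beta-2}/4$. Consequently (3.5) fails for every $\eta>0$ when $\beta=4$. When $\beta=2$, it fails for $\eta>1/2$ and holds for $0<\eta<1/2$ by Theorem 3.1.

Finally, for $\beta=2$ we have $d(0,R(x))\le2t$ at these points, and $2t/\kappa(x)\to1$. Since $R(x)=\partial\phi(x)$ there, the outer limiting subdifferential test fails at this weak sharp efficient solution. Moreover, Theorem 3.1(ii) becomes false if $\kappa$ is replaced by $\chi(\kappa)$, for any function $\chi$ with $\chi(s)/s\to+\infty$ as $s\downarrow0$.

Some hypothesis beyond Lipschitz continuity is unavoidable in a subdifferential characterization. This follows from a variant of a well-known construction of Rockafellar [22].

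*Example 3.2* Let $A_0\subset(0,\infty)$ be a measurable set such that both $A_0$ and its complement meet every subinterval in positive measure. Let $O\subset(0,\infty)$ be open and dense with $\operatorname{meas}(O\cap(0,t))=o(t)$ as $t\downarrow0$. Then $A:=A_0\cap O$ has the same splitting property as $A_0$. Consider the unconstrained scalar objectives

$$F(x):=\operatorname{meas}\big(A\cap(0,|x|)\big),\qquad G(x):=|x|-F(x)\qquad(x\in\mathbb R).$$

Both vanish only at $\hat x=0$. The modulus is $0$ for $F$ and $1$ for $G$.

For $0<c<1$, the derivative of $F(x)-cx$ takes both signs in every subinterval of $(0,\infty)$. Its local minimizers are therefore dense there. As $F$ is even, $1$-Lipschitz and nondecreasing on $(0,\infty)$, it follows that $\partial F(x)$ equals $[0,1]$, $[-1,1]$ or $[-1,0]$ according as $x>0$, $x=0$ or $x<0$. The same argument applies to $G$. The two problems thus have the same $S$, the same $\widetilde S$ and the same Mordukhovich subdifferentials everywhere, but $0$ is weak sharp for only one of them.

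We turn to sufficiency, where the data are only assumed to be locally Lipschitz.

**Definition 3.2** A real number $a$ is a *critical rate* at $\hat x$ if there are $x_\nu\to\hat x$ in $D$, $u_\nu\in U(x_\nu)$ and $\alpha_\nu\to a$ such that

$$\frac{d(\alpha_\nu u_\nu,R(x_\nu))}{\kappa(x_\nu)}\to0 .$$

The set of critical rates is denoted by $\Sigma(\hat x)$.

**Lemma 3.4** *Let $y\in D$, $t:=\|y-\hat x\|$ and $0<\varepsilon<1/2$. Suppose that $Q\ge Q(y)-\varepsilon^2$ on $D\cap(y+\frac t2\mathcal B)$. Then there are $x\in D$, $u\in U(x)$ and $\alpha\in\mathbb R$ with*

$$\|x-y\|\le\varepsilon t,\qquad|\alpha-Q(y)|\le3\varepsilon,\qquad d(\alpha u,R(x))\le3\varepsilon\,\kappa(x).$$

*Proof* For $x\notin\widetilde S$, define

$$P(x):=Q(x)+\Big(\ln\frac{\rho(x)}{\rho(y)}\Big)^2+\frac{\|x-y\|^2}{t^2}.$$

Every $x\in D\cap(y+\frac t2\mathcal B)$ with $P(x)\le P(y)=Q(y)$ satisfies

$$\Big|\ln\frac{\rho(x)}{\rho(y)}\Big|\le\varepsilon,\qquad\|x-y\|\le\varepsilon t,\qquad|Q(x)-Q(y)|\le\varepsilon^2 .\tag{3.6}$$

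These points stay away from $\widetilde S$, so they form a nonempty compact set. Hence $P$ attains its minimum over $D\cap(y+\frac t2\mathcal B)$ at a point $x$ satisfying (3.6). Since $\varepsilon<1/2$, this point is a local minimizer of $P$ on $S$.

Put $\alpha:=Q(x)-2\ln(\rho(x)/\rho(y))$. By (3.6), $|\alpha-Q(y)|\le3\varepsilon$. The gradient of $(a,b)\mapsto a/b+(\ln(b/\rho(y)))^2$ at $(\phi(x),\rho(x))$ is $(1,-\alpha)/\rho(x)$. Theorem 2.1, after multiplication by $\rho(x)$, therefore yields

$$0\in\partial\phi(x)-\alpha U(x)+\frac{2\rho(x)}{t^2}(x-y)+N(S,x).$$

By Lemma 3.1(i), some $u\in U(x)$ satisfies $d(\alpha u,R(x))\le2\varepsilon\rho(x)/t$. As $\|x-\hat x\|\le3t/2$, this is at most $3\varepsilon\kappa(x)$. □

**Theorem 3.2** *Let the data of* (MOP) *be locally Lipschitz, and let $\eta,\ell>0$.*

(i) *If $\sigma(\hat x)<+\infty$, then $\sigma(\hat x)\in\Sigma(\hat x)$.*

(ii) *Suppose that $\ell>L$, or that $\phi\ge0$ on $S$ near $\hat x$. If* (3.5) *holds for some $\delta>0$, then $\sigma(\hat x)\ge\eta$. In particular, $\hat x$ is a local weak sharp efficient solution.*

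(iii) *Suppose that $\ell$ exceeds a common Lipschitz constant of the $f_k$ on $S$, or that $\phi\ge0$ on $S$. If* (3.5) *holds with $\delta=+\infty$, then $\phi\ge\eta\rho$ on $S$. In particular, $\hat x$ is a global weak sharp efficient solution.*

*Proof* (i) Let $0<\varepsilon<1/2$. Choose $\tau\in(0,\varepsilon)$ such that $Q\ge\sigma(\hat x)-\varepsilon^2/2$ on $D\cap\mathbb B(\hat x,2\tau)$. Then choose $y\in D\cap\mathbb B(\hat x,\tau)$ with $Q(y)\le\sigma(\hat x)+\varepsilon^2/2$. Lemma 3.4 gives $x\in D$, $u\in U(x)$ and $\alpha$ with

$$\|x-\hat x\|<2\varepsilon,\qquad|\alpha-\sigma(\hat x)|\le4\varepsilon,\qquad d(\alpha u,R(x))\le3\varepsilon\kappa(x).$$

Letting $\varepsilon\downarrow0$ proves (i).

(ii) Either hypothesis gives $\sigma(\hat x)>-\ell$. Suppose that $\sigma(\hat x)<\eta$. By (i), there are sequences as in Definition 3.2 with $\alpha_\nu\to\sigma(\hat x)$. For large $\nu$, (3.5) applies and gives

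$$\eta-\alpha_\nu\le d(\alpha_\nu u_\nu,R(x_\nu))/\kappa(x_\nu)\to0,$$

a contradiction.

(iii) Either hypothesis gives $c:=\inf_DQ>-\ell$. Suppose that $c<\eta$, and apply Lemma 3.4 to a point $y\in D$ with $Q(y)\le c+\varepsilon^2$. The resulting $\alpha$ satisfies $|\alpha-c|\le4\varepsilon$, so it lies in $[-\ell,\eta]$ for small $\varepsilon$. Then (3.5) gives $\eta-\alpha\le3\varepsilon$. Letting $\varepsilon\downarrow0$ yields $\eta\le c$, a contradiction. □

*Remark 3.2* Theorem 3.2 contains [1, Theorem 3.2]. There the data and $\widetilde S$ are convex, and (3.4) is assumed with $M$ in place of the possibly larger $\overline M$. Let $x\in D\cap\mathbb B(\hat x,\delta/2)$ have projection $\tilde x$, and put $u=(x-\tilde x)/\rho(x)$. Then $\eta u\in R(\tilde x)$. Applying Lemma 3.1(iii) at $x$ and at $\tilde x$ gives $\langle\xi,u\rangle\ge\eta$ for all $\xi\in R(x)$. So (3.5) holds on $\mathbb B(\hat x,\delta/2)$ for every $\ell$, and (ii) applies. By convexity, $\phi\ge0$ on $S$, so (iii) applies when $\delta=+\infty$.

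The theorem also contains the multiplier form of the outer limiting subdifferential test. Suppose that $\phi(x)\ge0$ and $d(0,R(x))\ge c>0$ for $x\in D$ near $\hat x$. Then $d(\alpha u,R(x))\ge c-|\alpha|$, so (3.5) holds with $\eta=c-2\ell$ for each $\ell\in(0,c/2)$. Hence $\sigma(\hat x)\ge c$.

Theorems 3.1(ii) and 3.2(ii) together give the characterization.

**Corollary 3.1** *Let the data be convex, or definable near $\hat x$, and fix $\ell>L$. Then $\hat x$ is a local weak sharp efficient solution if and only if* (3.5) *holds for some $\eta,\delta>0$. In that case $\sigma(\hat x)$ is the supremum of these $\eta$.*

For definable data, the modulus can also be read off from the critical rates.

**Theorem 3.3** *Let the data be definable near $\hat x$. Then, with $\min\varnothing=+\infty$,*

$$\sigma(\hat x)=\min\Sigma(\hat x).$$

*Thus $\hat x$ is a local weak sharp efficient solution if and only if all critical rates are positive. If the data are semialgebraic near $\hat x$, then $\Sigma(\hat x)$ is finite.*

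*Proof* A number $a$ lies in $\Sigma(\hat x)$ exactly when, for every $\theta>0$, there are $x\in D$, $u\in U(x)$, $\xi\in R(x)$ and $\alpha\in\mathbb R$ with

$$\|x-\hat x\|<\theta,\qquad|\alpha-a|<\theta,\qquad\|\xi-\alpha u\|<\theta\,\kappa(x).\tag{3.7}$$

So $\Sigma(\hat x)$ is definable, and we may choose $x,u,\xi,\alpha$ as definable functions of $(a,\theta)\in\Sigma(\hat x)\times(0,1)$. Lemma 3.3 with $c_0=0$ gives

$$q(a,\theta):=Q(x(a,\theta))\to a\qquad\text{as }\theta\downarrow0 .\tag{3.8}$$

Hence every critical rate is at least $\sigma(\hat x)$. Together with Theorem 3.2(i), this proves the formula.

Now let the data be semialgebraic, and suppose that $\Sigma(\hat x)$ is infinite. Then it contains an open interval. Put $b(a,\theta):=\rho(x(a,\theta))>0$. By Puiseux's theorem, for each $a$ there are rationals $e_1,e_2$ such that $\theta^{-e_1}(x-\hat x)$ and $\theta^{-e_2}b$ have finite nonzero limits as $\theta\downarrow0$. There are countably many pairs $(e_1,e_2)$, and the set of $a$ served by a given pair is semialgebraic. One pair therefore serves on a whole subinterval.

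Apply Lemma 2.1 to the map $\big(\theta^{-e_1}(x-\hat x),\ \theta^{-e_2}b,\ q\big)$ and use (3.8). For each $a$ in a smaller interval we obtain, as $\theta\downarrow0$,

$$\frac{\|\partial_ax\|}{\|x-\hat x\|}=O(1),\qquad\frac{\partial_ab}{b}=O(1),\qquad\partial_aq\to1 .\tag{3.9}$$

Shrink the rectangle so that $u,\xi,\alpha$ are continuous on it. Lemma 3.2, applied to the curves $a\mapsto x(a,\theta)$, and continuity show that throughout this rectangle

$$\partial_aq=\frac{\langle\xi,\partial_ax\rangle-q\,\partial_ab}{b}=(\alpha-q)\frac{\partial_ab}{b}+\frac{\langle\xi-\alpha u,\partial_ax\rangle}{b}.$$

The first term on the right tends to $0$ by (3.7)–(3.9). By (3.7), the second is at most $\theta\|\partial_ax\|/\|x-\hat x\|$ in absolute value, so it also tends to $0$. This contradicts $\partial_aq\to1$. □

*Remark 3.3* Let $\psi$ be definable and locally Lipschitz, with $\psi(\hat x)=0$. Take the single unconstrained objective $\max\{\psi,0\}$. Then $\widetilde S=\{\psi\le0\}$, and $R(x)=\partial\psi(x)$ on $D$. Theorem 3.3 thus gives an exact subdifferential formula for the local error bound modulus of $\psi$. For definable functions, this dispenses with the lower-$C^1$ hypothesis behind the exact formula in [9].

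Our last example illustrates Theorems 3.2 and 3.3 in a case where neither theorem of [1] applies.

*Example 3.3* Let $\Omega=\mathbb R^2$, $f(x):=(x_2,-x_2)$, $h(x):=x_2(x_2-x_1^2)$ and $\hat x=0$. The function $h$ is not affine, and (CQ) fails at $\hat x$. Here $\widetilde S=\mathbb R\times\{0\}$ and $D=\{(t,t^2)\mid t\ne0\}$.

At $x=(t,t^2)\in D$ we have $\nabla h(x)=t^2(-2t,1)\neq0$. Lemma 3.1(ii) gives $R(x)=(0,1)+\mathbb R(-2t,1)$, and $U(x)$ consists of $u=(0,1)$. Hence

$$d(\alpha u,R(x))=|1-\alpha|\,\frac{2|t|}{\sqrt{1+4t^2}}\ \ge\ |1-\alpha|\,\frac{|t|}{\sqrt{1+t^2}}=|1-\alpha|\,\kappa(x).$$

So (3.5) holds with $\eta=1$, $\delta=+\infty$ and every $\ell>0$, and $\Sigma(0)=\{1\}$. The origin is therefore a global weak sharp efficient solution with $\sigma(0)=1$. The outer limiting subdifferential test does not detect this, since $d(0,R(x))\to0$ as $t\to0$.
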